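# How Much Sensing Capacity Is Needed for Delayed Control Through a Saturating Sensor?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stabilizing a linear system through a prescribed observation law requires a directed information rate at least equal to the expansion rate of the plant. This paper asks how good the sensor must be to supply that rate when its readings reach the actuator late. We consider a stabilizable, detectable, exponentially unstable plant with system matrix $\mathbf F$, unconstrained inputs, and Brownian disturbances. The initial state has a positive density, finite entropy, and a finite fourth moment. One output is read at rate $f\ge1$ by a memoryless saturating sensor, and the feedback latency is $\tau\ge1$. Let $C_{\rm sat}$ be the Shannon capacity of the channel formed by the two saturated responses of the sensor. We prove that mean-square stabilization is impossible if $fC_{\rm sat}\le\kappa_1\|e^{\mathbf F\tau}\|$ and possible if $fC_{\rm sat}\ge\kappa_2\|e^{\mathbf F\tau}\|$, where $\kappa_1,\kappa_2>0$ depend only on the plant. The requirement is thus set by the norm of the transition matrix rather than by its determinant. For a noisy comparator and a disturbance-free plant without stable modes, we also evaluate the largest directed information rate over all controllers. When $f=e^{\nu\tau}$ and $\tau\to\infty$, it converges to $\sum_i(\alpha_i-\alpha_1+\nu)_+$, where $\alpha_1\ge\alpha_2\ge\cdots$ are the real parts of the poles.

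## I. Introduction

A saturating sensor can be aimed only by moving the plant. When the uncertainty is large, a reading tells little more than the side of the sensing range on which the output lies. The reading is informative if the controller has placed that range inside the current uncertainty. With latency, this placement must be made from old data.

The data-rate theorem does not meet this difficulty. An encoder next to the plant knows what it has already sent, and the required rate is the expansion rate $R_{\rm exp}$ of the unstable modes [3], [4]. A constant delay does not change the number of bits needed [5]. Delay does raise the signal-to-noise ratio needed by linear time-invariant controllers over a Gaussian channel [6], but that result concerns a restricted controller class.

Li et al. [1], [2] replaced the encoder by a prescribed observation law. They showed that a directed information rate $\mathcal I\ge R_{\rm exp}$ is necessary. For noiseless dynamics with regular posterior covariances, they showed that $\mathcal I>R_{\rm exp}+R_{\rm NG}$ is sufficient, where $R_{\rm NG}$ measures posterior non-Gaussianity. Latency does not appear explicitly in either condition. However, $\mathcal I$ belongs to the closed loop and not to the sensor alone. This leads to two questions. How much directed information can a delayed loop extract from a given sensor? And how much raw capacity must the sensor have for the loop to be stabilizable?

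Earlier work covers limiting cases. With continuous, noiseless, undelayed measurements, output saturation does not obstruct stabilization [7], [8]. Without delay, threshold queries with binary symmetric errors locate a scalar at the Shannon capacity [9], [10]. The closest result we know is that of Ambainis, Bloch, and Schweizer [11], extended to one lost answer in [12]. With error-free answers delayed by $d$ queries, the size of a searchable interval grows by the factor $\varphi$ per query, where $\varphi^d(\varphi-1)=1$. For a scalar pole $\alpha$ and an ideal comparator, this count corresponds to $f\sim\alpha e^{\alpha\tau}$. It does not address random errors or several modes observed through one output.

Our contributions, under the standing assumptions of Section II, are as follows.

- We show that $fC_{\rm sat}\le\kappa_1\|e^{\mathbf F\tau}\|$ rules out mean-square observability and stabilizability. This holds for arbitrary nonlinear controllers, even if the sensor is exact within its range.
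- We construct a controller that achieves mean-square stability when $fC_{\rm sat}\ge\kappa_2\|e^{\mathbf F\tau}\|$. It tolerates process noise and needs no assumption on the posterior covariance. The two bounds therefore match for each plant up to a factor independent of the sensor, the sampling rate, and the latency. We do not determine the best constants.
- For noisy comparators and disturbance-free plants without stable modes, we obtain the exact long-latency limit of the largest directed information rate. It has a reverse water-filling form.

The converse builds on the likelihood-ratio approach to estimation with discontinuous densities [13]. Its new element is a recursion linking the flatness of the posterior to the number of thresholds that a delayed controller can place near the state. The controller combines zooming and magnitude tests [4], [5], [14] with change-point estimation [15].

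Section II gives the model. Sections III and IV prove the necessary and sufficient conditions. Section V evaluates the directed information rate, and Section VI concludes.

*Notations:* Logarithms are natural, $a_+=\max\{a,0\}$, and $\operatorname{sgn}0=+1$. The norm $\|\cdot\|$ is Euclidean or spectral. Total variation distance is the supremum of the difference over events. The letter $C$ denotes constants that depend only on the plant. The letter $K$ denotes constants that may also depend on the sensor, $f$, $\tau$, and the initial and noise laws, but not on time. Both may change from line to line.

## II. System Model and Preliminaries

### A. Sampled Dynamics and Latency

Consider
$$
d\mathbf x=(\mathbf F\mathbf x+\mathbf G\mathbf u)\,dt+d\mathbf w,\qquad \xi=\mathbf c^T\mathbf x,\qquad \mathbf x\in\mathbb R^n,
$$
where $\mathbf w$ is a Brownian motion with arbitrary, possibly zero, covariance. The *plant* is the triple $(\mathbf F,\mathbf G,\mathbf c)$, assumed stabilizable and detectable. The real parts of the eigenvalues of $\mathbf F$ are $\alpha_1\ge\cdots\ge\alpha_n$, and $\alpha:=\alpha_1>0$. The initial state $\mathbf x_0$ is independent of $\mathbf w$. It has an almost everywhere positive density, finite differential entropy, and a finite fourth moment.

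The sampling rate is $f\ge1$. Put $h=1/f$ and $t_k=kh$. Inputs are unconstrained and held between samples, so
$$
\mathbf x_{k+1}=\mathbf A\mathbf x_k+\mathbf B\mathbf u_k+\mathbf w_k,\qquad
\mathbf A=e^{\mathbf Fh},\quad \mathbf B=\int_0^he^{\mathbf Ft}\mathbf G\,dt .
$$
The reading $y_k$ is drawn from a memoryless law $W_{\xi_k}$, where $\xi_k=\mathbf c^T\mathbf x_k$.

Fix a latency $\tau\ge1$. A *controller* chooses each $\mathbf u_k$ as a measurable function of $\{y_j:t_j\le t_k-\tau\}$. A *predictor* is a sequence of real measurable functions $\hat\xi_k$ of the same readings. We write
$$
\Gamma:=\|e^{\mathbf F\tau}\|\ge e^{\alpha\tau}.
$$

### B. Saturating Observation Laws

**Assumption 1.** There are distinct laws $W_+,W_-$ and constants $K_0,\varepsilon_0>0$ such that
$$
\|W_\xi-W_{\operatorname{sgn}\xi}\|_{\rm TV}\le K_0|\xi|^{-\varepsilon_0},\qquad \xi\ne0 .
$$

Examples include noiseless clipping and nonconstant monotone quantizers with finitely many levels. With Gaussian $v$, they also include $\tanh\xi+v$, $\arctan\xi+v$, and $\operatorname{sgn}(\xi+v)$. We call the sensor a *noisy comparator* if $W_\xi=W_{\operatorname{sgn}\xi}$ for all $\xi$.

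Let $C_{\rm sat}$ be the capacity of the binary-input channel $(W_+,W_-)$. Put $\bar W=(W_++W_-)/2$, and define $\psi\in[-1,1]$ by $dW_\pm=(1\pm\psi)\,d\bar W$. Set
$$
\mu:=\int\psi^2\,d\bar W\in(0,1],\qquad N:=f\mu .
$$
Since $\int\psi\,d\bar W=0$,
$$
\int\psi\,dW_\pm=\pm\mu,\qquad \int\psi^2\,dW_\pm\le2\mu. \tag{1}
$$

**Lemma 1.** *Under Assumption 1, $\mu/2\le C_{\rm sat}\le\mu$. Moreover, there is $L\ge0$, equal to zero for a noisy comparator, such that*
$$
\int e^{-\operatorname{sgn}(\xi)\psi/9}\,dW_\xi\le e^{-\mu/36}\qquad\text{for }|\xi|>L. \tag{2}
$$

*Proof.* The capacity is at most $\max_\pm D_{\rm KL}(W_\pm\|\bar W)\le\max_\pm\chi^2(W_\pm\|\bar W)=\mu$. Equiprobable inputs give at least $\mu/2$, because $(1+\psi)\ln(1+\psi)+(1-\psi)\ln(1-\psi)\ge\psi^2$.

Choose $L$ so that the distance in Assumption 1 is at most $\mu/4$ for $|\xi|>L$. By (1), $\operatorname{sgn}(\xi)\psi$ then has mean at least $\mu/2$ and second moment at most $9\mu/4$. Since $e^x\le1+x+x^2$ on $[-1,1]$, the integral in (2) is at most $1-\mu/18+\mu/36$. ∎

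### C. Expansion Rate and Directed Information Rate

Let $E_u$ be the spectral subspace of $\mathbf F$ for eigenvalues with nonnegative real part. Its dimension is $n_u$, its spectral projection is $\boldsymbol\Pi_u$, and $\mathbf z_k=\boldsymbol\Pi_u\mathbf x_k$. Measured per unit time, the two rates of [1] are
$$
R_{\rm exp}=\sum_i(\alpha_i)_+,\qquad
\mathcal I(\mathbf z\to y)=\liminf_{k\to\infty}\frac1{t_k}\sum_{j=0}^kI(\mathbf z_j;y_j\mid y^{j-1}).
$$
We denote by $\mathcal I^*(f,\tau)$ the supremum of $\mathcal I(\mathbf z\to y)$ over all controllers.

### D. Stabilizability and Observability

**Definition 1.** The system is *mean-square stabilizable* if some controller gives $\limsup_k\mathbb E\|\mathbf x_k\|^2<\infty$. It is *mean-square observable* if some controller and some estimates $\hat{\mathbf x}_k(y^k)$ give $\limsup_k\mathbb E\|\mathbf x_k-\hat{\mathbf x}_k\|^2<\infty$.

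Only the input is subject to latency in this definition. The estimator may use the current reading.

## III. Necessary Conditions

We first show that a delayed loop with too little capacity cannot predict its own output. A coupling then transfers this statement from comparators to all saturating sensors.

### A. Anti-Concentration Under Latency

**Lemma 2.** *For each compact set $\mathcal G\subset(-\infty,\alpha)$ there is $\kappa>0$, depending only on $\mathcal G$ and the plant, with the following property. Let the sensor be a noisy comparator, let $\mathbf x_0\sim\mathcal N(\mathbf 0,M^2\mathbf I)$, and suppose that $N\le\kappa\Gamma e^{-g\tau}$ for some $g\in\mathcal G$. Then every controller and predictor satisfy*
$$
\mathbb P(|\xi_k-\hat\xi_k|\le\delta)\le K\sqrt{\delta e^{-gt_k}/M},\qquad k\ge0,\ \delta>0, \tag{3}
$$
*where $K$ does not depend on $M$, $\delta$, the controller, or the predictor.*

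*Proof.* In this proof $C$ may also depend on $\mathcal G$. We condition on $\mathbf w$ throughout, and no bound depends on it. Then
$$
\xi_k=\mathbf c^Te^{\mathbf Ft_k}\mathbf x_0-\theta_k,
$$
where the *threshold* $\theta_k$ is a function of the readings taken up to time $t_k-\tau$.

*Step 1: Choice of direction.* Let $E_\alpha$ be the spectral subspace for eigenvalues with real part $\alpha$. All other modes grow more slowly, so $\Gamma\le C\|e^{\mathbf F\tau}|_{E_\alpha}\|$. By detectability,
$$
\|e^{\mathbf F\tau}\mathbf x\|\le C\max_{j<n}|\mathbf c^Te^{\mathbf F\tau}\mathbf F^j\mathbf x|,\qquad \mathbf x\in E_\alpha .
$$
Hence some unit vector $\mathbf v\in E_\alpha$ satisfies $|\mathbf c^Te^{\mathbf F\tau}\mathbf v|\ge2c_0\Gamma$, with $c_0>0$ depending only on the plant. The derivative of $\mathbf c^Te^{\mathbf Ft}\mathbf v$ is bounded by $C\Gamma$ on $[\tau-1,\tau]$. Thus there is $\eta\in(0,1]$, depending only on the plant, such that
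$$
|\mathbf c^Te^{\mathbf Ft}\mathbf v|\ge c_0\Gamma,\qquad \tau-\eta\le t\le\tau. \tag{4}
$$
Fix $\beta\in(0,\alpha)$ with $\beta>\max\mathcal G$. Then
$$
\|e^{-\mathbf Ft}\mathbf v\|\le Ce^{-\beta t},\qquad t\ge0. \tag{5}
$$

For $i\ge0$, define
$$
I_i=[i\eta,(i+1)\eta),\qquad r_i=(i+1)\eta-\tau,\qquad \mathbf v_i=e^{-\mathbf Fr_i}\mathbf v .
$$
Let $Y_i$ collect the readings taken before time $r_i$. It determines $\theta_k$ and $\hat\xi_k$ for all $t_k\in I_i$.

A *test of length $l$* is a measurable function $\phi(\mathbf x,y)\in[0,1]$ satisfying $\int_{\mathbb R}\phi(\mathbf x+\zeta\mathbf v_i,y)\,d\zeta\le l$ for all $(\mathbf x,y)$. Let $Q_i(l)$ be the supremum of $\mathbb E\phi(\mathbf x_0,Y_i)$ over these tests, and put
$$
a_i=\sup_{l>0}Q_i(l)/\sqrt l .
$$

*Step 2: Few thresholds lie near the state.* Let $n_i(\delta)$ count the samples $t_k\in I_i$ with $|\xi_k|\le\delta$. There are at most $2f$ samples in $I_i$. By (4), each condition $|\xi_k|\le\delta$ confines the coordinate along $\mathbf v_i$ to an interval of length at most $2\delta/(c_0\Gamma)$. Therefore $\min\{1,\mu n_i(\delta)\}$ is a test of length $\epsilon\delta$, where $\epsilon=4N/(c_0\Gamma)$. It follows that
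$$
\mathbb E\min\{1,\mu n_i(\delta)\}\le a_i\sqrt{\epsilon\delta}. \tag{6}
$$

*Step 3: The posterior is flat.* With respect to Lebesgue measure and a product of copies of $\bar W$, the pair $(\mathbf x_0,Y_i)$ has density
$$
p(\mathbf x,y)=p_0(\mathbf x)\prod_{t_k<r_i}\Big[1+\operatorname{sgn}\big(\mathbf c^Te^{\mathbf Ft_k}\mathbf x-\theta_k(y)\big)\psi(y_k)\Big],
$$
where $p_0$ is the Gaussian prior. For $\zeta>0$, let
$$
\pi_i(\zeta)=\mathbb P\big(p(\mathbf x_0+\zeta\mathbf v_i,Y_i)<\tfrac12p(\mathbf x_0,Y_i)\big).
$$

Let $\mathcal D$ be the set of indices in the product whose sign is changed by the shift $\zeta\mathbf v_i$. Put $X_k=\operatorname{sgn}(\xi_k)\psi(y_k)$. The shift multiplies the product by $\prod_{k\in\mathcal D}(1-X_k)/(1+X_k)$.

Let $\mathcal D'$ consist of the first $\min\{|\mathcal D|,\lfloor1/\mu\rfloor\}$ elements of $\mathcal D$, and put $\Omega=\mathbb E\min\{1,\mu|\mathcal D|\}$. Whether $k\in\mathcal D'$ is determined by $(\mathbf x_0,y^{k-1})$. Given these variables, $X_k$ has mean $\mu$ and second moment at most $2\mu$. Orthogonality of the martingale differences $X_k-\mu$ gives
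$$
\mathbb P(\mathcal D'\neq\mathcal D)\le\Omega,\qquad
\mathbb E\sum_{\mathcal D'}X_k^2\le2\Omega,\qquad
\mathbb E\Big(\sum_{\mathcal D'}X_k\Big)^2\le6\Omega .
$$
By Markov's inequality, both $\sum_{\mathcal D}X_k$ and $\sum_{\mathcal D}X_k^2$ are at most $0.1$ outside an event of probability $C\Omega$. Since $\ln\frac{1+x}{1-x}\le2x+x^2$ for $|x|\le\frac12$, the multiplier is then at least $e^{-0.3}$.

The shift moves the prior by at most $\zeta\|\mathbf v_i\|/M$ in total variation. The prior ratio is therefore below $e^{-0.3}$ with probability at most $\min\{1,4\zeta\|\mathbf v_i\|/M\}$. As $e^{-0.6}>\frac12$,
$$
\pi_i(\zeta)\le2\sqrt{\zeta\|\mathbf v_i\|/M}+C\Omega .
$$

If $k\in\mathcal D$ and $t_k\in I_j$, then (5) gives $|\xi_k|\le C\zeta e^{-\beta(r_i-j\eta)}$. Applying (6) in each such window yields $\pi_i(\zeta)\le q_i\sqrt\zeta$, where
$$
q_i=2\sqrt{\|\mathbf v_i\|/M}+C\sqrt\epsilon\sum_{j:\,j\eta<r_i}e^{-\beta(r_i-j\eta)/2}a_j. \tag{7}
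$$

*Step 4: A flat posterior cannot concentrate.* Let $\phi$ be a test of length $l$. The definition of $\pi_i$ and a change of variables give
$$
\mathbb E\phi(\mathbf x_0,Y_i)\le\pi_i(\zeta)+2\,\mathbb E\phi(\mathbf x_0-\zeta\mathbf v_i,Y_i).
$$
Average over $\zeta\in[0,16l]$. The function $l^{-1}\int_0^{16l}\phi(\mathbf x-\zeta\mathbf v_i,y)\,d\zeta$ takes values in $[0,1]$ and is a test of length $16l$. Hence
$$
Q_i(l)\le4q_i\sqrt l+\tfrac18Q_i(16l).
$$
Iterating and using $Q_i\le1$, we obtain $a_i\le8q_i$.

*Step 5: Induction.* Since $\tau\ge\eta$, only indices $j<i$ occur in (7). By (5), we may choose $K_1$, independent of $M$, with $16\sqrt{\|\mathbf v_i\|}\le K_1e^{-gi\eta/2}$ for all $i$. Suppose that
$$
a_j\le2K_1M^{-1/2}e^{-gj\eta/2} \tag{8}
$$
for all $j<i$. Summing the geometric series in (7), which is possible because $g<\beta$, gives
$$
a_i\le K_1M^{-1/2}e^{-gi\eta/2}\big(1+C\sqrt{\epsilon e^{g\tau}}\big).
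$$
Now $\epsilon e^{g\tau}\le4\kappa/c_0$, so the last factor is at most $2$ for small $\kappa$. Thus (8) holds for every index.

Finally, for $t_k\in I_i$, the indicator of $|\xi_k-\hat\xi_k|\le\delta$ is a test of length $2\delta/(c_0\Gamma)$. Together with (8), this proves (3). ∎

### B. Necessity Result

**Theorem 1 (Necessity).** *There is $\kappa_1>0$, depending only on the plant, with the following property. Under Assumption 1, suppose that*
$$
fC_{\rm sat}\le\kappa_1\|e^{\mathbf F\tau}\|,
$$
*and put $g=\min\{\alpha/2,1/\tau\}$. Then, for every controller and predictor,*
$$
\mathbb P\big(|\xi_k-\hat\xi_k|>e^{gt_k/2}\text{ for all }k\big)>0. \tag{9}
$$
*In particular, the system is neither mean-square stabilizable nor mean-square observable.*

*Proof.* Take $\kappa$ from Lemma 2 with $\mathcal G=[0,\alpha/2]$, and set $\kappa_1=\kappa/(2e)$. Lemma 1 gives $N\le2fC_{\rm sat}\le\kappa\Gamma e^{-g\tau}$.

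First let $\mathbf x_0\sim\mathcal N(\mathbf 0,M^2\mathbf I)$ with $M\ge1$. Run two loops with the same controller, predictor, initial state, and process noise. One uses the given sensor, and the other uses the noisy comparator $(W_+,W_-)$. As long as their readings have agreed, their states agree, and we couple their next readings maximally.

Put $\delta_k=\sqrt M e^{gt_k/2}$. Apply (3) to the given predictor and to the zero predictor. Outside an event of probability at most
$$
\sum_k\Big(2KM^{-1/4}e^{-gt_k/4}+K_0\delta_k^{-\varepsilon_0}\Big),
$$
the comparator loop has $|\xi_k|>\delta_k$ and $|\xi_k-\hat\xi_k|>\delta_k$ for all $k$, and the two loops never separate. The sum tends to zero as $M\to\infty$. Thus (9) holds for some Gaussian prior. The actual prior has the same null sets, so (9) holds for it too.

Taking $\hat\xi_k=0$ excludes stabilizability. Suppose that some estimate had bounded mean-square error. Propagating it for $\lceil f\tau\rceil$ samples with the known inputs would give a predictor with bounded mean-square error, contrary to (9). ∎

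## IV. Sufficient Conditions

The controller works in stages. In each stage it sweeps thresholds across the output, waits for the readings, and cancels the estimated unstable state. Sweeps of many amplitudes are interleaved, because with a single amplitude an overflow would be discovered only after the state had grown by a factor of order $\Gamma$.

### A. The Controller

Assume $N\ge N_0$, where $N_0$ is a sufficiently large constant depending only on the plant. Since $f\ge N$, the period $h$ is small. This has two consequences.

First, $\mathbf F$ is a polynomial in $\mathbf A$, and $\mathbf B$ equals $\mathbf G$ multiplied by an invertible polynomial in $\mathbf F$. Thus $(\mathbf A,\mathbf B)$ and $(\mathbf F,\mathbf G)$ have the same reachable subspace, which contains $E_u$.

Second, $\mathbf c^T\mathbf B\ne\mathbf 0$. Indeed, this row is analytic in $h$. If it vanished identically, $\mathbf c$ would annihilate $E_u$, contradicting detectability.

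*Stages.* Each stage has length $T$, a fixed multiple of $h$ in $[\tau+3,\tau+4)$. Time and sample indices are counted from the start of the stage, at which the unstable state is $\mathbf z$. Write
$$
\mathbf x(t)=e^{\mathbf Ft}\mathbf z+\bar{\mathbf x}(t)+\mathbf d(t).
$$
Here $\bar{\mathbf x}$ is the response to the inputs of this stage, and $\mathbf d$ is the response to the noise and the initial stable component.

Because $\mathbf c^T\mathbf B\neq\mathbf 0$, the controller can impose $\mathbf c^T\bar{\mathbf x}(t_k)=-\theta_k$ for arbitrary thresholds at the times $0<t_k<1$. With $\ell(t)=\mathbf c^Te^{\mathbf Ft}|_{E_u}$, this gives
$$
\xi_k=\ell(t_k)\mathbf z-\theta_k+\mathbf c^T\mathbf d(t_k). \tag{10}
$$
The controller then applies zero input and computes an estimate $\hat{\mathbf z}\in E_u$ once the readings arrive. It uses the last $n$ inputs of the stage to reach $\bar{\mathbf x}(T)=-e^{\mathbf FT}\hat{\mathbf z}$. These inputs occur after time $\tau+1$, so the latency is respected. The next stage starts from
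$$
\mathbf z'=e^{\mathbf FT}(\mathbf z-\hat{\mathbf z})+\boldsymbol\Pi_u\mathbf d(T). \tag{11}
$$
Since $\bar{\mathbf x}(T)\in E_u$, the stable component at stage boundaries is unaffected by the inputs. The same is therefore true of $\mathbf d$.

*Windows.* By detectability, there are times $\bar t_1,\dots,\bar t_{n_u}\in(0,1)$ at which the functionals $\ell(\bar t_i)$ are independent. Define the norm $\|\mathbf z\|_*=\max_i|\ell(\bar t_i)\mathbf z|$. Choose $\rho>0$ so that the windows $[\bar t_i-\rho,\bar t_i+\rho]$ are disjoint subsets of $(0,1)$ and
$$
|\ell'(t)\mathbf z|\le\|\mathbf z\|_*/(4\rho),\qquad 0\le t\le1. \tag{12}
$$
For any choice of one time $t_i'$ in each window,
$$
\tfrac34\|\mathbf z\|_*\le\max_i|\ell(t_i')\mathbf z|\le\tfrac54\|\mathbf z\|_*. \tag{13}
$$

*Thresholds.* The controller stores a scale $s>0$, initially $1$. Let $J$ be the largest integer with $2^{J+2}\le\rho N$, and put $b_j=2^js$ for $0\le j\le J$. In window $i$, the samples are allocated as follows.

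- Samples with odd index are divided as evenly as possible among the $2(J+1)$ constant thresholds $\pm2b_j$.
- Samples with $k\equiv2^{j+1}\pmod{2^{j+2}}$ follow the ramp $\theta^{i,j}(t)=4b_j(t-\bar t_i)/\rho$.

All remaining thresholds are zero.

*Estimate.* Level $j$ is *accepted* if, in every window, the sum of $\psi(y_k)$ at the constant threshold $2b_j$ is negative and the sum at $-2b_j$ is positive. If no level is accepted, set $\hat j=J$ and $\hat{\mathbf z}=\mathbf 0$.

Otherwise, let $\hat j$ be the smallest accepted level. In window $i$, let $\hat t_i$ be the first sample time on ramp $\hat j$ that maximizes the running sum of $\psi(y_k)$ along that ramp. Define $\hat{\mathbf z}$ by
$$
\ell(\hat t_i)\hat{\mathbf z}=\theta^{i,\hat j}(\hat t_i),\qquad 1\le i\le n_u .
$$
This system has a unique solution by (13). In both cases put $S=4^{\hat j}s$.

The analysis uses the quantities
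$$
V=s^2+\frac{\|\mathbf z\|_*^4}{s^2},\qquad
U=S^2+\frac{N^4\|\mathbf z-\hat{\mathbf z}\|_*^4}{S^2},
$$
$$
D=L+\max_{t_k\le T}|\mathbf c^T\mathbf d(t_k)|+\|\boldsymbol\Pi_u\mathbf d(T)\|_* .
$$

**Lemma 3 (One stage).** *The bound $U\le CN^8V$ always holds. Condition on $\mathbf x_0$, $\mathbf w$, and the readings of all earlier stages. If either*

*(a) $D\le hs$, or*

*(b) $D>hs$ and $\|\mathbf z\|_*\ge4f^2D$,*

*then the conditional expectation of $U$ is at most $CV$.*

*Proof.* See the Appendix. ∎

### B. Sufficiency Results

**Theorem 2 (Sufficiency).** *There is $\kappa_2<\infty$, depending only on the plant, such that under Assumption 1 the system is mean-square stabilizable and mean-square observable whenever*
$$
fC_{\rm sat}\ge\kappa_2\|e^{\mathbf F\tau}\|.
$$

*Proof.* By Lemma 1, $N\ge\kappa_2\Gamma$, so $N\ge N_0$ for large $\kappa_2$. Put $\gamma=\Gamma/N\le1/\kappa_2$, and update the scale by $s'=\gamma S+1$. Then $s\ge1$ in every stage.

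Since $\|e^{\mathbf FT}\|\le C\Gamma$, equation (11) shows that the next value of $V$ satisfies
$$
V'\le2\gamma^2S^2+2+\frac{C\Gamma^4\|\mathbf z-\hat{\mathbf z}\|_*^4}{\gamma^2S^2}+8D^4
\le C\gamma^2U+2+8D^4. \tag{14}
$$
If neither case of Lemma 3 applies, then $1\le s<fD$ and $\|\mathbf z\|_*<4f^2D$. In that event $U\le CN^8V\le K(1+D^4)$.

The fourth moments of $D$ and of the $\mathbf d(t_k)$ are bounded uniformly over stages. They involve only the uncontrolled stable component and the noise of one stage. Lemma 3 and (14) therefore give
$$
\mathbb EV'\le C\gamma^2\,\mathbb EV+K .
$$
Choose $\kappa_2$ so that $C\gamma^2\le\frac12$. The initial value of $\mathbb EV$ is finite, so $\mathbb EV$ remains bounded.

Within a stage, $\|\bar{\mathbf x}(t_k)\|\le Ks$, while both $s^2$ and $\|\mathbf z\|_*^2$ are at most $V$. Hence $\mathbb E\|\mathbf x_k\|^2$ is bounded. Observability follows with $\hat{\mathbf x}_k=\mathbf 0$. ∎

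The same construction gives a growth bound on both sides of the threshold.

**Proposition 1.** *Suppose that the sensor is a noisy comparator, $\mathbf w=\mathbf 0$, $\alpha_n\ge0$, and $N\ge N_0$. Then some controller achieves*
$$
\mathbb E\|\mathbf x_k\|^2\le K\,(C\Gamma/N)^{2t_k/T}.
$$

*Proof.* Here $D=0$, so case (a) of Lemma 3 always applies. With the update $s'=\gamma S$, where $\gamma=\Gamma/N$, inequality (14) holds without its additive terms. Thus $\mathbb EV'\le C\gamma^2\,\mathbb EV$. Iterate, and use $\|\mathbf x_k\|^2\le KV$ within each stage. ∎

**Corollary 1 (Latency margin).** *Let $n_\alpha$ be the size of the largest complex Jordan block of $\mathbf F$ with real part $\alpha$. Under Assumption 1, the supremum $\tau^*$ of the latencies that permit mean-square stabilization satisfies*
$$
\alpha\tau^*=\ln(fC_{\rm sat})-(n_\alpha-1)\ln\ln(fC_{\rm sat})+O(1)
$$
*as $fC_{\rm sat}\to\infty$. The $O(1)$ term is bounded in terms of the plant alone.*

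*Proof.* For $\tau\ge1$, the ratio of $\Gamma$ to $\tau^{n_\alpha-1}e^{\alpha\tau}$ lies between two positive constants. Apply Theorems 1 and 2 and solve for $\tau$. ∎

**Remark 1.** The following minimal plants all have $R_{\rm exp}=2$, so the data-rate theorem assigns them the same requirement.

| Poles | Order of the required $fC_{\rm sat}$ |
|---|---|
| $2$ | $e^{2\tau}$ |
| $1$ (double) | $\tau e^{\tau}$ |
| $1\pm\mathrm i$ | $e^{\tau}$ |

Adding poles with real part below $\alpha$ changes only the constants, however much it increases $R_{\rm exp}$.

**Remark 2.** Since $\kappa_1$ and $\kappa_2$ do not depend on the sensor, the observation law may vary with $f$. For example, the noise variance per reading may grow with the sampling rate. Theorem 2 concerns feasibility only. The inputs and the resulting state bound can be very large.

## V. The Largest Directed Information Rate

We now evaluate how much of the nominal capacity $fC_{\rm sat}$ a delayed loop can use.

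**Theorem 3 (Reverse water-filling).** *Fix a noisy comparator, and suppose that $\mathbf w=\mathbf 0$ and $\alpha_n\ge0$. For every $\nu>0$,*
$$
\lim_{\tau\to\infty}\mathcal I^*(e^{\nu\tau},\tau)=\sum_{i=1}^n(\alpha_i-\alpha_1+\nu)_+ .
$$

*Proof.* Here $\mathbf z_j=\mathbf x_j$, and given $y^{j-1}$ this vector is an invertible affine function of $\mathbf x_0$. The cumulative directed information therefore equals $I(\mathbf x_0;y^k)$. Put $R(g)=\sum_i(\alpha_i-g)_+$, a continuous function of $g$. We must show that the limit is $R(\alpha-\nu)$.

*Lower bound.* Let $g>\alpha-\nu$. Since $T^{-1}\ln(C\Gamma/N)\to\alpha-\nu$, Proposition 1 gives $\mathbb E\|\mathbf x_k\|^2\le Ke^{2gt_k}$ for all large $\tau$.

Let $\boldsymbol\Pi$ be the spectral projection onto the modes with $\alpha_i>g$. There is nothing to prove if it is zero. The entropy balance of [1] and the Gaussian maximum-entropy bound give, for the differential entropy $\mathsf h$ on the range of $\boldsymbol\Pi$,
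$$
\mathsf h(\boldsymbol\Pi\mathbf x_0\mid y^k)
=\mathsf h(\boldsymbol\Pi\mathbf x_k\mid y^k)-t_k\sum_{\alpha_i>g}\alpha_i
\le K-t_kR(g).
$$
The assumptions on $\mathbf x_0$ make $\mathsf h(\boldsymbol\Pi\mathbf x_0)$ finite. Hence $\mathcal I^*\ge R(g)$.

*Upper bound.* Let $g<g'<\alpha-\nu$. For all large $\tau$, Lemma 2 applies with exponent $g'$. Fix such a $\tau$ and any controller. By (3) and the Borel–Cantelli lemma,
$$
X:=\inf_k|\xi_k|e^{-gt_k}>0
$$
almost surely under a Gaussian prior. By absolute continuity, the same holds under the actual prior.

Generate in advance independent readings $y_k^\pm\sim W_\pm$, and call this collection $\omega$. The sensor returns $y_k^{\chi_k}$, where $\chi_k=\operatorname{sgn}\xi_k$. Given $\omega$, the sign string $\chi^k$ is a function of $\mathbf x_0$. Consequently,
$$
I(\mathbf x_0;y^k)\le H(\chi^k\mid\omega).
$$

Consider the set
$$
\mathcal B_t=\{\mathbf v:\ \|\mathbf v\|\le1,\ |\mathbf c^Te^{\mathbf Fr}\mathbf v|<e^{gr}\text{ for }0\le r\le t\}.
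$$
It contains a product of balls, one in each spectral subspace. For real part $a$, the radius can be taken to be a constant multiple of $(1+t)^{-n}e^{-(a-g)_+t}$. Thus $\operatorname{vol}\mathcal B_t\ge e^{-tR(g)-o(t)}$.

For $M\ge1$, let $\mathcal E=\{\|\mathbf x_0\|\le M,\ X\ge1/M\}$. On $\mathcal E$, induction over the samples shows that every initial state in $\mathbf x_0+M^{-1}\mathcal B_{t_k}$ produces the same string $\chi^k$. For fixed $\omega$, different strings give disjoint sets, all inside the ball of radius $M+1$. At most $e^{t_kR(g)+o(t_k)}$ strings can therefore occur on $\mathcal E$. Hence
$$
H(\chi^k\mid\omega)\le\ln2+t_kR(g)+o(t_k)+\mathbb P(\mathcal E^c)(k+1)\ln2 .
$$
Divide by $t_k$, let $k\to\infty$, and then let $M\to\infty$. This gives $\mathcal I^*\le R(g)$.

Letting $g\to\alpha-\nu$ in both bounds completes the proof. ∎

**Remark 3.** In this regime the nominal capacity $fC_{\rm sat}$ diverges exponentially, while the usable rate stays bounded. The limit in Theorem 3 crosses $R_{\rm exp}$ exactly at $\nu=\alpha$, in agreement with Theorems 1 and 2. The necessary condition of [1] thus identifies the correct exponent once the directed information is maximized subject to the latency.

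## VI. Conclusion

For a single saturating output and unconstrained inputs, the sensing capacity needed for mean-square stabilization with latency $\tau\ge1$ is of order $\|e^{\mathbf F\tau}\|$, uniformly over the sensor. The fastest mode fixes the resolution at which thresholds can be placed, and the other modes are read at that same resolution. This accounts for both the norm in the capacity requirement and the water level in the directed information rate. The sharp constant, the case of several outputs, and the effect of input constraints remain open.

## Appendix: Proof of Lemma 3

Since $2^J\le N$, we have $s\le S\le N^2s$. By (13), $\|\hat{\mathbf z}\|_*\le\frac43\cdot4b_J\le6Ns$. These two bounds give $U\le CN^8V$.

Under the stated conditioning, the readings in the windows are independent. Call a reading *reliable* if $|\ell(t_k)\mathbf z-\theta_k|>D$. By (10), inequality (2) then applies to it with the sign of $\ell(t_k)\mathbf z-\theta_k$.

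*Selection of the level.* Let $\mathcal S$ be the event that every level with $\|\mathbf z\|_*\le b_j$ is accepted and every level with $\|\mathbf z\|_*>3b_j$ is rejected.

If $\|\mathbf z\|_*\le b_j$, then by (13) the value $\ell(t)\mathbf z$ lies between the thresholds $\pm2b_j$ in every window, with margin at least $3b_j/4$. If $\|\mathbf z\|_*>3b_j$, then by (12) it lies beyond one of these thresholds throughout some window, with margin at least $\frac34\|\mathbf z\|_*-2b_j>b_j/4$.

In case (a), both margins exceed $D$, because $h<1/4$. In case (b), $b_J\le fs<f^2D$. Every level is then of the second kind, and its margin is at least $f^2D>D$.

Thus $\mathcal S$ can fail only if a sum of reliable readings with a common sign fails to have that sign. For $N\ge N_0$, each sum has at least $\rho f/(4J+4)$ terms. Since $J+1\le\log_2N$, inequality (2) and a union bound give
$$
\mathbb P(\mathcal S^c)\le2n_u(J+1)\exp\Big(-\frac{\rho N}{144(J+1)}\Big)\le CN^{-8}.
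$$
The contribution of $\mathcal S^c$ to the expectation of $U$ is therefore at most $CV$.

On $\mathcal S$ we have $b_{\hat j}\le\max\{s,2\|\mathbf z\|_*\}$, so
$$
S^2=b_{\hat j}^4/s^2\le16V. \tag{15}
$$
If no level is accepted, then $\hat{\mathbf z}=\mathbf 0$ and $S=4^Js$. Since $2^J>\rho N/8$, the second term of $U$ equals $N^416^{-J}\|\mathbf z\|_*^4/s^2\le CV$.

*Accuracy of the ramps.* It remains to treat the part of $\mathcal S$ on which some level is accepted. We are then in case (a), and $\|\mathbf z\|_*\le3b_j$ for $j=\hat j$. Condition also on the readings with odd index. This does not change the law of the ramp readings.

In window $i$, put $\Delta_i(t)=\ell(t)\mathbf z-\theta^{i,j}(t)$. By (12), its derivative lies in $[-5b_j/\rho,-3b_j/\rho]$. By (13), it is positive at the left endpoint and negative at the right endpoint. It therefore has a unique zero $t_i^*$.

The ramp samples have spacing $h_j=2^{j+2}h\le\rho$. A sample at distance at least $h_j$ from $t_i^*$ satisfies $|\Delta_i|\ge3b_jh_j/\rho>hs\ge D$, so it is reliable.

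Take as reference the ramp sample nearest to $t_i^*$. Suppose that the maximizer $\hat t_i$ lies at least $m\ge2$ ramp samples to its right. Then the running sum of $\psi(y_k)$, started after the reference, is nonnegative after some number $m'\ge m$ of terms. All terms after the first two are reliable with negative sign. By (2), the exponential of one ninth of this sum is a supermartingale from the second term onward. The maximal inequality, applied from term $m$, bounds the probability by $e^{2/9}e^{-\mu(m-2)/36}$.

The left side is treated in the same way, using $-\psi$ and summing backward from the reference. It follows that
$$
\mathbb P\big(|\hat t_i-t_i^*|\ge(m+1)h_j\big)\le3e^{-\mu m/36},\qquad m\ge0 .
$$
Hence $\mathbb E|\hat t_i-t_i^*|^4\le C(h_j/\mu)^4\le C(2^j/N)^4$.

By (13) and the definition of $\hat{\mathbf z}$,
$$
\|\mathbf z-\hat{\mathbf z}\|_*\le\tfrac43\max_i|\Delta_i(\hat t_i)|\le\frac{20b_j}{3\rho}\max_i|\hat t_i-t_i^*| .
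$$
Since $2^jb_j=S$, we obtain $\mathbb E\|\mathbf z-\hat{\mathbf z}\|_*^4\le C(S/N)^4$. The conditional expectation of $U$ is thus at most $CS^2$, which is at most $CV$ by (15). ∎
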